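# CONVERGENCE OF MAXINF-POINTS: A PROOF BY DIRECT COMPARISON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jofré and Wets showed that, under ancillary tight lopsided convergence and with $\varepsilon_\nu\searrow\varepsilon$, a cluster point of $\varepsilon_\nu$-maxinf-points is an $\varepsilon$-maxinf-point of the limit bifunction, provided it lies in the limit domain. We prove this from the definitions in one paragraph, without assuming that the optimal value is finite. As in the original argument, the lower-limit condition of lopsided convergence is understood along subsequences; otherwise the theorem is false. The companion results for tight convergence and a finite optimal value need an additional condition outside the limit domain, and we prove them under that condition.

**Keywords:** lopsided convergence, bifunctions, maxinf-points, ancillary tightness.

**AMS Classification:** 49J45, 90C31, 90C47

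## 1 Stability of maxinf-points

Variational inequalities, fixed point problems, and Nash and Walras equilibrium problems can all be expressed through a *bifunction*, that is, a function $F:C\times D\to\mathbb R$ with $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ nonempty. In each case one looks for a point of $C$ whose worst value over $D$ is as large as possible. Set

$$\operatorname{supinf}F=\sup_{x\in C}\,\inf_{y\in D}F(x,y)\in[-\infty,\infty].$$

For $\varepsilon\ge0$, a point $x\in C$ is an *$\varepsilon$-maxinf-point* of $F$ if $F(x,y)\ge\operatorname{supinf}F-\varepsilon$ for all $y\in D$. When $\varepsilon=0$ it is called a *maxinf-point*.

The behavior of these points under approximation is governed by *lopsided convergence*, which is due to Attouch and Wets [2] and was adapted to finite-valued bifunctions by Jofré and Wets [4, 5]. The applications in [5] rest on [5, Theorem 3.2]: if the convergence is ancillary tight, cluster points in $C$ of approximate maxinf-points are approximate maxinf-points of the limit. That is the theorem considered here.

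We know of two routes to results of this kind. The one in [5] goes through an estimate for the optimal values $\operatorname{supinf}F^\nu$. The one in [4] goes through the hypo-convergence of the inf-projections $x\mapsto\inf_{D^\nu}F^\nu(x,\cdot)$. Royset and Wets extended the theory to metric spaces [8] and to domains that are not products [9]. Related results on value functions, including earlier ones of Lignola and Morgan, are discussed by Cotrina, Fierro and López [3].

The proof below has no such intermediate result. It compares the cluster point with one competitor at a time, using one chain of inequalities and one compactness argument. Its ingredients are classical. Testing optimality against a sequence that approximates a competitor is the basic device of epi-convergence [1], and the use of compactness is the one familiar from the convergence of infima [6, Theorem 7.31] and from [5] itself. The simplification comes from running the whole argument below a single real number, fixed at the outset.

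In §2 we write the definition of a maxinf-point as a comparison. The theorem is proved in §3, where the proof is also set against the earlier ones. In §4, which the main proof does not use, we correct and prove the companion statements of [5].

## 2 Maxinf-points by comparison

The optimal value can be removed from the definition.

**2.1 Proposition** (maxinf-points and competitors). *A point $x\in C$ is an $\varepsilon$-maxinf-point of $F$ if and only if*

$$\inf\nolimits_D F(z,\cdot)\le F(x,y)+\varepsilon\qquad\text{for all } z\in C,\ y\in D. \tag{1}$$

**Proof.** The supremum of the left-hand side over $z\in C$ is $\operatorname{supinf}F$. $\square$

The right-hand side of (1) is always a real number. To verify (1), it is therefore enough to find, for each $\delta>0$, a point $w\in D$ at which $F(z,w)$ exceeds that number by at most $\delta$. None of the points $z$, $y$, $w$ has to be nearly optimal.

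## 3 Lopsided convergence

The following is [5, Definition 3.1]. As usual, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

**3.1 Definition** (lop-convergence and tightness). Bifunctions $F^\nu:C^\nu\times D^\nu\to\mathbb R$ *lop-converge* to $F:C\times D\to\mathbb R$ if two conditions hold.

(a) Whenever $x^\nu\in C^\nu$ converge to $x\in C$, each $y\in D$ is the limit of points $y^\nu\in D^\nu$ with $\limsup_\nu F^\nu(x^\nu,y^\nu)\le F(x,y)$.

(b) Each $z\in C$ is the limit of points $z^\nu\in C^\nu$ such that, whenever $w^\nu\in D^\nu$ converge to a point $w$,

$$\liminf\nolimits_\nu F^\nu(z^\nu,w^\nu)\ge F(z,w)\ \text{ if } w\in D,\qquad F^\nu(z^\nu,w^\nu)\to\infty\ \text{ if } w\notin D.$$

The convergence is *ancillary tight* if the sequence $z^\nu$ in (b) can be chosen to satisfy also

(b-t) for each $\delta>0$ there is a compact set $B_\delta$ such that, for all large $\nu$,

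$$\inf\nolimits_{D^\nu\cap B_\delta}F^\nu(z^\nu,\cdot)\le\inf\nolimits_{D^\nu}F^\nu(z^\nu,\cdot)+\delta .$$

It is *tight* if it is ancillary tight and

(a-t) for each $\delta>0$ there is a compact set $A_\delta$ such that, for all large $\nu$,

$$\sup\nolimits_{x\in C^\nu\cap A_\delta}\,\inf\nolimits_{D^\nu}F^\nu(x,\cdot)\ge\operatorname{supinf}F^\nu-\delta .$$

In (b), the points $w^\nu$ may be indexed by any infinite subset of $\mathbb N$. This is how the condition is used in the proof of [5, Theorem 3.2], and Example 3.3 shows that the theorem requires it. Thus, for any real $\alpha$ and along any subsequence, (b) gives

$$w^\nu\in D^\nu,\quad w^\nu\to w,\quad F^\nu(z^\nu,w^\nu)\le\alpha\qquad\Longrightarrow\qquad w\in D,\quad F(z,w)\le\alpha. \tag{2}$$

Condition (a) passes to subsequences automatically: fill in the missing terms $x^\nu$ from the sequence that (b) attaches to $x$.

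**3.2 Theorem** (convergence of maxinf-points; Jofré and Wets). *Let $F^\nu$ lop-converge ancillary tightly to $F$, and let $0\le\varepsilon_\nu\to\varepsilon<\infty$. If $x^\nu$ is an $\varepsilon_\nu$-maxinf-point of $F^\nu$ for each $\nu$, then any cluster point $\bar x$ of $\{x^\nu\}$ that lies in $C$ is an $\varepsilon$-maxinf-point of $F$. In particular, cluster points in $C$ of maxinf-points of the $F^\nu$ are maxinf-points of $F$.*

**Proof.** Work along a subsequence on which $x^\nu\to\bar x$, and fix $z\in C$, $y\in D$ and $\delta>0$. Take $y^\nu$ from (a), and $z^\nu$ and $B_\delta$ from (b) and (b-t). For large $\nu$,

$$\inf_{D^\nu\cap B_\delta}F^\nu(z^\nu,\cdot)\ \le\ \inf_{D^\nu}F^\nu(z^\nu,\cdot)+\delta\ \le\ F^\nu(x^\nu,y^\nu)+\varepsilon_\nu+\delta\ <\ F(\bar x,y)+\varepsilon+2\delta=:\alpha,$$

by (b-t), by (1) for $F^\nu$, and by (a), in that order. So there are points $w^\nu\in D^\nu\cap B_\delta$ with $F^\nu(z^\nu,w^\nu)<\alpha$. They have a cluster point $w$ because $B_\delta$ is compact, and (2) gives $w\in D$ and $F(z,w)\le\alpha$. Hence $\inf_DF(z,\cdot)\le F(\bar x,y)+\varepsilon+2\delta$. Letting $\delta\searrow0$ yields (1) for $\bar x$. $\square$

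The statement in [5] also assumes that $\operatorname{supinf}F$ is finite and that the $\varepsilon_\nu$ decrease. Neither assumption was used. Nor was any special property of $\mathbb R^n$ or $\mathbb R^m$, so the proof holds unchanged in metric spaces.

To see what has been saved, consider first the proof in [5]. It selects a nearly minimizing point $y$, a nearly maximizing point of the limit problem, and near-minimizers of the approximating inner problems. It establishes the auxiliary estimate $\liminf_\nu\operatorname{supinf}F^\nu\ge\operatorname{supinf}F$ in two cases, according to whether the values at these near-minimizers diverge. It then inserts that estimate into a second chain of inequalities. The selections are made there with the theorem's own tolerances, so a further tolerance has to be carried through them to cover $\varepsilon=0$. In the proof above, $z$ and $y$ are arbitrary and the auxiliary estimate is absent. The divergent case cannot arise, since the $w^\nu$ are chosen with values below $\alpha$.

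The route through inf-projections has four steps:

1. the slices $F^\nu(z^\nu,\cdot)$ epi-converge;
2. by tightness, their infima converge;
3. the inf-projections therefore hypo-converge at the points of $C$;
4. hypo-convergence preserves near-maximizers.

This can be written briefly by quoting theorems on epi-convergence for steps 2 and 4, such as [6, Theorem 7.31] or [7, Theorem 3.7], but the compactness argument and the treatment of infinite values then lie inside those theorems. Even when reduced to the parts actually needed, it consists of an upper limit estimate, a lower limit estimate and an argument that combines them. The proof above replaces these three by one display and never takes a limit of infima.

These comparisons refer to the 2011 text of [5] and to the projection argument as just described. We have not made a line-by-line comparison with [4, 8, 9].

Each of (a), (b) and (b-t) supplies one estimate in the proof, and none of the three can be omitted.

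**3.3 Example** (all three conditions are needed). *Theorem 3.2 fails if (a) is dropped, if (b-t) is dropped, or if (b) is required only for sequences $w^\nu$ indexed by all of $\mathbb N$.*

**Detail.** Let $C=C^\nu=\{0,1\}$, $D=\{0\}$ and $F(x,0)=x$, so that $0$ is not a maxinf-point of $F$. In each construction below, $0$ is a maxinf-point of every $F^\nu$.

With $D^\nu=\{0\}$ and $F^\nu(x,0)=2-x\ge F(x,0)$, only (a) fails.

Next, let $D^\nu=\{0,d_\nu\}$, $F^\nu(x,0)=x$ and $F^\nu(x,d_\nu)=-x$. Condition (a) holds with $y^\nu=0$. If $d_\nu=\nu$, every convergent subsequence of points $w^\nu\in D^\nu$ is eventually $0$, so (b) holds and only (b-t) fails. If $d_\nu=(-1)^\nu$, then (b-t) holds with $B_\delta=[-1,1]$. A convergent sequence $w^\nu\in D^\nu$ indexed by all of $\mathbb N$ is again eventually $0$, so (b) holds for such sequences. It fails along the even indices. $\square$

The two readings of (b) agree whenever the sets $D^\nu$ converge in the sense of Painlevé and Kuratowski, since every convergent subsequence can then be completed to a convergent sequence.

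## 4 Convergence of values and approximating solutions

For tight lop-convergence with $\operatorname{supinf}F$ finite, [5, Theorem 3.3 and Corollary 3.4] assert that the optimal values converge, and that each $\varepsilon$-maxinf-point of $F$ is a limit of $\varepsilon_\nu$-maxinf-points with $\varepsilon_\nu\searrow\varepsilon$. Both assertions need a further hypothesis, because Definition 3.1 says nothing about sequences $x^\nu$ whose limit is outside $C$.

**4.1 Example** (tightness is not enough). *Both assertions fail for $C=\{0\}$, $C^\nu=\{0,1\}$, $D=D^\nu=\{0\}$, $F(0,0)=0$ and $F^\nu(x,0)=x$.*

**Detail.** A sequence $x^\nu\in C^\nu$ that tends to $0$ is eventually $0$, so (a) and (b) hold. The convergence is tight, with $A_\delta=\{0,1\}$ and $B_\delta=\{0\}$. Yet $\operatorname{supinf}F^\nu=1$ while $\operatorname{supinf}F=0$, and $0$ is an $\varepsilon_\nu$-maxinf-point of $F^\nu$ only if $\varepsilon_\nu\ge1$. $\square$

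It suffices to add the following condition.

(a-∞) If $x^\nu\in C^\nu$ converge along a subsequence to a point outside $C$, then $\inf_{D^\nu}F^\nu(x^\nu,\cdot)\to-\infty$ along that subsequence.

A clause of this kind belongs to the definition in [4] and reappears in the proof of [5, Theorem 7.7]. It holds vacuously when $C^\nu\to C$.

**4.2 Theorem** (values and approximating solutions). *Let $F^\nu$ lop-converge tightly to $F$, let (a-∞) hold, and let $\operatorname{supinf}F$ be finite.*

*(i) One has $\operatorname{supinf}F^\nu\to\operatorname{supinf}F$. Also, $\inf_{D^\nu}F^\nu(x^\nu,\cdot)\to\operatorname{supinf}F$ whenever the $x^\nu$ are $\varepsilon_\nu$-maxinf-points of $F^\nu$ and $\varepsilon_\nu\to0$.*

*(ii) For each $\varepsilon$-maxinf-point $z$ of $F$, there are $\varepsilon_\nu\searrow\varepsilon$ and $z^\nu\to z$ such that $z^\nu$ is an $\varepsilon_\nu$-maxinf-point of $F^\nu$ for all large $\nu$.*

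**Proof.** Write $g(x)=\inf_DF(x,\cdot)$ and $v=\operatorname{supinf}F$, and define $g^\nu$ and $v^\nu$ likewise. For $z\in C$, take $z^\nu$ from (b) and (b-t). Suppose that $g^\nu(z^\nu)<\beta\in\mathbb R$ for infinitely many $\nu$, and let $\delta>0$. For all large such $\nu$, (b-t) provides $w^\nu\in D^\nu\cap B_\delta$ with $F^\nu(z^\nu,w^\nu)<\beta+\delta$. Applying (2) at a cluster point gives $g(z)\le\beta+\delta$. Therefore

$$\liminf\nolimits_\nu g^\nu(z^\nu)\ge g(z). \tag{3}$$

Since $v^\nu\ge g^\nu(z^\nu)$ and $z$ is arbitrary, $\liminf_\nu v^\nu\ge v$.

Now suppose that, for some $\delta>0$, $v^\nu>v+2\delta$ for infinitely many $\nu$. For all large such $\nu$, (a-t) provides $u^\nu\in C^\nu\cap A_\delta$ with $g^\nu(u^\nu)>v+\delta$. A subsequence converges to a point $u$, which lies in $C$ by (a-∞). For every $y\in D$, condition (a) along this subsequence gives

$$F(u,y)\ge\limsup\nolimits_\nu F^\nu(u^\nu,y^\nu)\ge v+\delta .$$

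Then $g(u)>v$, which is impossible. Hence $v^\nu\to v$, and the rest of (i) follows from $v^\nu-\varepsilon_\nu\le g^\nu(x^\nu)\le v^\nu$.

In (ii) we have $g(z)\ge v-\varepsilon$. By (i) and (3), the gaps $\gamma_\nu=v^\nu-g^\nu(z^\nu)$ are finite for large $\nu$ and satisfy $\limsup_\nu\gamma_\nu\le\varepsilon$. For these $\nu$, take $\varepsilon_\nu=\nu^{-1}+\max\{\varepsilon,\sup_{\mu\ge\nu}\gamma_\mu\}$. $\square$
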